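# A short proof of the completion theorem for the min $k$-partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hijazi showed that the edge formulation of the minimum $k$-partition problem stays exact when its variables and constraints are restricted to the cliques of a chordal extension of the input graph. Their proof fills in the missing variables one at a time and checks the inequalities by cases. We construct the partition itself, by one induction that uses only the definition of a chordal graph. The argument adapts the classical proof that chordal graphs are perfect. The integer semidefinite version of the theorem follows in a few more lines.

**Keywords:** Minimum $k$-partition · Chordal graph · Integer programming · Semidefinite programming

## 1 Introduction

Let $G=(V,E)$ be a graph with edge weights $w_{ij}$, and let $k\ge 2$ be an integer. The minimum $k$-partition problem (M$k$P) asks for a division of $V$ into at most $k$ classes that minimizes the weight of the edges lying inside classes. It goes back to the scheduling work of Carlson and Nemhauser [3], and its case $k=2$ is the max-cut problem in complementary form.

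The edge formulation of Chopra and Rao [4] is an integer linear program (ILP) with a variable for every pair of vertices, however sparse $G$ may be. The same is true of Eisenblätter's integer semidefinite program (ISDP) [7]. Wang and Hijazi [14] proved that, in both programs, the variables of a chordal extension of $G$ suffice. Their main theorem states that every binary vector which is feasible on each maximal clique of the extension can be completed to a feasible vector on all pairs. For a later comparison of formulations of the problem, see [8].

**Contributions:** We give a short, self-contained proof of this theorem [14, Theorem 1] and deduce its semidefinite counterpart [14, Theorem 2]. The inequalities serve only to describe a partition of a single clique. Partitions of larger sets are obtained by renaming classes and gluing. No result about chordal graphs is assumed.

**Outline:** Section 2 recalls the formulations and identifies the sources of the ideas we use. Section 3 contains the proofs. Section 4 compares them with other routes to the theorem, and Section 5 concludes.

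**Notation:** We write $[k]=\{1,\dots,k\}$, and $C^2$ for the set of unordered pairs of distinct elements of $C$. The coordinate of $x$ at $\{i,j\}$ is $x_{ij}=x_{ji}$. For $F\subseteq V^2$, the map $\operatorname{Proj}_F$ discards the coordinates outside $F$. The $i$th unit vector is $e_i$, and $X\succeq0$ means that $X$ is positive semidefinite. References to statements and proofs in [14] are to its arXiv version.

## 2 Literature Review

### 2.1 Formulations of M$k$P

In the formulation of [4], the value $x_{ij}=1$ indicates that $i$ and $j$ share a class.

> **Model 1** (edge formulation). Minimize $\sum_{\{i,j\}\in E}w_{ij}x_{ij}$ over $x\in\{0,1\}^{V^2}$ subject to
>
> $$x_{ih}+x_{hj}-x_{ij}\le 1\qquad\text{for all distinct } i,j,h\in V,\tag{1}$$
>
> $$\sum_{\{i,j\}\in Q^2}x_{ij}\ge 1\qquad\text{for all } Q\subseteq V \text{ with } |Q|=k+1.\tag{2}$$

These are the *triangle* inequalities, three for each triple, and the *clique* inequalities. We say that $x$ is *feasible on* a set $C\subseteq V$ if it satisfies those inequalities (1) and (2) whose vertices all lie in $C$.

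Let $G_F=(V,F)$ be a chordal graph with $E\subseteq F$, and let $\mathcal K$ be its family of maximal cliques. The reformulation in [14] reads as follows.

> **Model 2** (clique-based formulation). Minimize $\sum_{\{i,j\}\in E}w_{ij}x_{ij}$ over the vectors $x\in\{0,1\}^{F}$ that are feasible on every $C\in\mathcal K$.

The feasible sets of Models 1 and 2 are denoted by $P^k$ and $P^k_F$. Every clique lies in a maximal one, so a vector of $P^k_F$ is feasible on every clique of $G_F$.

For the semidefinite models, suppose that $x$ is defined on all pairs in $C^2$. Let $X_C$ be the symmetric matrix indexed by $C$ with unit diagonal and off-diagonal entries $(kx_{ij}-1)/(k-1)$. This is the encoding of Frieze and Jerrum [9]. The ISDP of [7] and its clique-based version in [14] have the respective feasible sets

$$\mathcal F=\{x\in\{0,1\}^{V^2}: X_V\succeq0\},\qquad \mathcal F'=\{x\in\{0,1\}^{F}: X_C\succeq0\ \text{ for all } C\in\mathcal K\}.$$

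### 2.2 Graph terminology

Graphs are finite and simple, and need not be connected. A *clique* is a set of pairwise adjacent vertices, possibly empty. A *chord* of a path or cycle is an edge between two of its vertices that are not consecutive on it. A graph is *chordal* if it has no chordless cycle of length four or more. A *non-neighbor* of a vertex $a$ is a vertex that is neither equal nor adjacent to $a$.

### 2.3 Chordal graphs and completion

Dirac [6] showed that the minimal separators of a chordal graph are cliques. Proper colorings of the two sides of such a separator can be made to agree by permuting colors. This gives the textbook proof [5, Section 5.5] of Berge's theorem [1] that chordal graphs are perfect. The separators obtained by deleting a vertex together with its neighbors were studied by Lekkerkerker and Boland [13].

In matrix completion, Grone, Johnson, Sá and Wolkowicz [11] insert the missing edges one by one while preserving chordality. Wang and Hijazi follow that scheme. Gluing along cliques is also familiar in this area, with an orthogonal map in the role of the permutation; see, for example, the treatment of clique sums in [12].

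The present note relates to this work as follows: (1) Theorems 1 and 2 below are due to Wang and Hijazi; (2) Lemmas 1 and 2 express the known validity of the dense models [4, 7], and are reproved for completeness; (3) the separator and the permutation of colors are the classical devices just described. What we add is the observation that these devices apply equally when some edges require *equal* colors, and that this gives the whole completion theorem.

## 3 Main results

Adjacency always refers to $G_F$. Given $x\in\{0,1\}^F$ and $U\subseteq V$, call a map $f:U\to[k]$ an *$x$-labeling of $U$* if

$$f(i)=f(j)\iff x_{ij}=1\tag{3}$$

for every edge $\{i,j\}\in F$ with both ends in $U$. Our goal is to find an $x$-labeling of $V$ for each $x\in P^k_F$. It will supply all the missing coordinates at once.

### 3.1 The ILP reformulation

We begin with the case in which no coordinate is missing.

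**Lemma 1.** *A vector $x\in\{0,1\}^{C^2}$ is feasible on $C$ if and only if some $f:C\to[k]$ satisfies (3) for all $\{i,j\}\in C^2$.*

*Proof.* If $f$ exists, then (1) holds by transitivity of equality and (2) by the pigeonhole principle. Conversely, (1) makes "$i=j$ or $x_{ij}=1$" an equivalence relation on $C$. It has at most $k$ classes, since representatives of $k+1$ classes would violate (2). Number the classes and let $f(i)$ be the number of the class of $i$. ∎

**Theorem 1.** *If $G_F$ is chordal and $k\ge2$, then $P^k_F=\operatorname{Proj}_F P^k$.*

*Proof.* Every constraint of Model 2 is a constraint of Model 1, so $\operatorname{Proj}_F P^k\subseteq P^k_F$.

Now let $x\in P^k_F$. We show by induction on $|U|$ that every $U\subseteq V$ has an $x$-labeling. If $U$ is a clique, Lemma 1 provides one. Otherwise some $a\in U$ has a non-neighbor in $U$. Let $D$ be the vertex set of a connected component of the subgraph induced by the non-neighbors of $a$ in $U$, and put

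$$S=\{s\in U\setminus D:\ s\text{ has a neighbor in }D\}.$$

Then $a\notin D\cup S$. Every vertex of $S$ is adjacent to $a$, since it would otherwise belong to $D$.

*The set $S$ is a clique.* Suppose that $s,t\in S$ are distinct and nonadjacent. As $D$ is connected, there is a path from $s$ to $t$ with all interior vertices in $D$. A shortest such path has no chord, and $a$ is adjacent to its ends but not to its interior. Together with $a$ it forms a chordless cycle of length at least four, a contradiction.

*Gluing along $S$.* By induction, there are $x$-labelings $f$ of $U\setminus\{a\}$ and $g$ of $U\setminus D$. Both are defined on the clique $S$, so for distinct $s,t\in S$,

$$f(s)=f(t)\iff x_{st}=1\iff g(s)=g(t).$$

Hence $f(s)\mapsto g(s)$ is a well-defined bijection from $f(S)$ to $g(S)$. Extend it to a permutation of $[k]$ and apply this permutation to the values of $f$. This preserves (3), and now $f=g$ on $S$. Label $D\cup S$ by $f$ and $U\setminus D$ by $g$. The two rules agree on the overlap $S$, and every edge inside $U$ lies inside one of these two sets. We thus have an $x$-labeling of $U$, which completes the induction.

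Finally, take an $x$-labeling of $V$ and use (3) to define a binary vector on all of $V^2$. This vector agrees with $x$ on $F$, and it belongs to $P^k$ by Lemma 1. ∎

**Corollary 1.** *Every feasible solution of Model 1 restricts to one of Model 2, and every feasible solution of Model 2 extends to one of Model 1. Both operations preserve the objective value.*

*Proof.* Apply Theorem 1 and note that the objective involves only coordinates in $E\subseteq F$. ∎

### 3.2 The ISDP reformulation

For binary vectors, the semidefinite constraint on a clique is equivalent to the linear ones.

**Lemma 2.** *A vector $x\in\{0,1\}^{C^2}$ is feasible on $C$ if and only if $X_C\succeq0$.*

*Proof.* For $z\in\mathbb R^C$, let

$$q(z)=(k-1)\,z^{\mathsf T}X_Cz=k\Big(\sum_{i\in C}z_i^2+2\sum_{\{i,j\}\in C^2}x_{ij}z_iz_j\Big)-\Big(\sum_{i\in C}z_i\Big)^2 .$$

If (1) fails, then $x_{ih}=x_{hj}=1$ and $x_{ij}=0$, so $q(e_i+e_j-e_h)=-k-1<0$. If (2) fails, then $x$ vanishes on $Q^2$, so $q\big(\sum_{i\in Q}e_i\big)=k(k+1)-(k+1)^2<0$.

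If $x$ is feasible on $C$, take $f$ from Lemma 1 and put $\sigma_c=\sum_{i:f(i)=c}z_i$ for $c\in[k]$. By the Cauchy–Schwarz inequality,

$$q(z)=k\sum_{c=1}^k\sigma_c^2-\Big(\sum_{c=1}^k\sigma_c\Big)^2\ge0 .\qquad ∎$$

**Theorem 2.** *If $G_F$ is chordal and $k\ge2$, then $\mathcal F'=\operatorname{Proj}_F\mathcal F$.*

*Proof.* Lemma 2 applied to $V$ gives $\mathcal F=P^k$. Applied to each $C\in\mathcal K$, it gives $\mathcal F'=P^k_F$. The claim is therefore Theorem 1. ∎

### 3.3 The necessity of chordality

The definition of $P^k_F$ makes sense for any graph $G_F$. For $k\ge3$, however, the hypothesis of Theorem 1 cannot be weakened.

**Proposition 1.** *If $k\ge3$ and $G_F$ is not chordal, then $P^k_F\ne\operatorname{Proj}_F P^k$.*

*Proof.* Let $Z$ be a chordless cycle of length at least four, and let $\{u,v\}$ be one of its edges. Let $x$ be $0$ on $\{u,v\}$ and on all edges with exactly one end in $Z$, and $1$ on the other edges of $F$.

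A clique has at most two vertices in $Z$. A triangle that meets $Z$ therefore has at least two edges of value $0$, while any other triangle has three edges of value $1$. In both cases (1) holds. A clique with $k+1\ge4$ vertices has at least two vertices outside $Z$, so it satisfies (2). Thus $x\in P^k_F$.

If $x$ extended to a vector of $P^k$, Lemma 1 would give an $x$-labeling of $V$. This labeling would be constant along the path obtained from $Z$ by deleting the edge $\{u,v\}$, contradicting $x_{uv}=0$. ∎

## 4 Comparison with other proofs

The only earlier proof of Theorem 1 that we know of in the literature is the original one. We compare with it, and with two other routes suggested by standard theory.

1. **Edge-by-edge completion [14].** This proof imports two lemmas from [11]: one gives a chain of chordal graphs ending at the complete graph, and the other a unique maximal clique around each new edge. It then identifies that clique, defines the new coordinate by three cases, and shows that the cases do not conflict. Finally it verifies (1) and (2), the latter through further cases and a chain of inequalities. None of these steps occurs in Section 3.1, because a vector defined by a labeling is automatically feasible.

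2. **Elimination orderings or clique trees.** One can also construct a labeling along a perfect elimination ordering [6, 10] or a clique tree [2]. This is brief once the existence of the structure is granted. The usual existence proofs, however, already require a clique separator argument and an induction, after which the labeling requires a second induction. Our proof has one separator argument and one induction in total.

3. **Contraction and perfection.** One can contract the edges of value $1$ and properly color the resulting graph. It must then be shown that no edge of value $0$ becomes a loop, that chordality is preserved, and that no clique of size $k+1$ arises. Berge's theorem is still needed at the end.

Some coloring argument is unavoidable. For $x=0$, Theorem 1 says that a chordal graph with no clique of size $k+1$ is $k$-colorable, which is Berge's theorem. Apart from Lemma 1, our proof of the general statement needs no more steps than the textbook proof of this special case.

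## 5 Conclusion

The clique-based formulations of M$k$P are exact for two reasons. On a clique, a feasible binary vector determines a labeling up to a permutation of the labels. A chordal graph that is not complete splits along a clique. Together these facts prove the completion theorem for every $k\ge2$ and every chordal graph, connected or not. The argument concerns integer solutions only, and makes no claim about the strength of the continuous relaxations.
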